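# Circulant Preconditioners for the Single Layer Operator on Quasi-Uniformly Meshed Closed Lipschitz Surfaces: Two Always Suffice, One Only on a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal circulant preconditioners give bounded condition numbers for first kind boundary integral equations on smooth closed curves, where the unknowns have a natural cyclic order. We study the same question in three dimensions, where there is no such order. Let $B$ be the $n$-by-$n$ Galerkin matrix of the Laplace single layer operator on a closed connected Lipschitz surface. We use piecewise constant basis functions of unit integral on a quasi-uniform mesh, which may be unstructured. We give two numberings of the panels for which the sum of the inverses of the two optimal circulants is spectrally equivalent to $B^{-1}$. Both are ordinary one-level circulants. The first numbering alone gives a condition number of exact order $\log^2 n$. We then show that a single circulant meets a topological obstruction. Unless the surface is a torus, every numbering, every diagonal scaling and every positive definite circulant, with any number of levels, leave a condition number of order at least $\log n$. On every torus there are meshes for which one circulant gives a bounded condition number.

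**AMS(MOS) subject classifications.** 65F08, 65F10, 65N38, 65R20, 46E35.

**Key Words.** Boundary integral equations, circulant preconditioners, cluster trees, Sobolev multipliers, conjugate gradient method.

## 1 Introduction

A circulant matrix is one that commutes with the cyclic shift of its indices. More generally, a multilevel circulant is indexed by a finite abelian group and commutes with the translations of that group. The optimal circulant $c(B)$ of T. Chan [4] is the one-level circulant nearest to $B$ in the Frobenius norm. Its eigenvalues are the numbers $f_k^*Bf_k$, where the $f_k$ are the unit Fourier vectors. Hence $c(\cdot)$ fixes circulants and preserves the order of Hermitian matrices, see Tyrtyshnikov [18]. A system with matrix $c(B)$ is solved in $O(n\log n)$ operations.

For the logarithmic kernel on a smooth closed curve, Chan, Sun and Ng [3] proved that $c(B)^{-1}B$ has a bounded condition number. Tyrtyshnikov and Chan [19] proved that its spectrum is also clustered. Chan, Ng and Sun [2] showed how to form the optimal circulant quickly from a hierarchical low rank approximation of $B$.

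On surfaces, circulants have been tied to symmetric geometries and structured meshes, as in Meyer and Rjasanow [13]. A general surface presents two difficulties. Its mesh has no translation structure, and the surface itself need not carry one. It is not even clear how to number the panels, although $c(B)$ depends on the numbering. Negative results for multilevel circulants, such as that of Serra Capizzano and Tyrtyshnikov [15], concern Toeplitz matrices in their natural numbering and do not address this freedom.

In this paper we treat closed connected Lipschitz surfaces with quasi-uniform meshes and piecewise constant basis functions of unit integral. For the single layer operator we prove the following.

- Two optimal one-level circulants, formed in two explicit numberings and used additively, give a bounded condition number on every such surface.
- The first of them alone gives a condition number of exact order $\log^2n$.
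- If the surface is not a torus, then every single positive definite multilevel circulant gives a condition number of order at least $\log n$, whatever the numbering and the diagonal scaling.

Every torus has meshes on which one circulant is enough. Thus one circulant can give a bounded condition number, for some sequence of such meshes, exactly when the surface is a torus. The obstruction is absent for the more singular kernels $|\xi-\eta|^{-\alpha}$, $1<\alpha<2$, for which one circulant suffices on every surface. Since the numberings come from cluster trees, the diagonal sum technique of [2] forms both circulants in almost linear time from block low rank approximations.

Other kinds of preconditioners with bounded condition numbers are known, see Steinbach and Wendland [16] and Stevenson and van Venetië [17]. Our subject is what circulants can and cannot do. The upper bounds use two known ideas. One is that Haar expansions describe $H^{\pm1/2}$ up to a factor $\log^2n$, see Oswald [14]. The other is that overlapping systems of cubes repair the defects of a single system, see [5, 10].

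The lower bound uses the description of Sobolev multipliers by trace inequalities [12] and an argument of Hopf [9]. It has two qualitative relatives: the rigidity of changes of variable that preserve function spaces, studied by Vodop'yanov [20], and the fact that manifolds which are limits of finite homogeneous metric spaces are tori, see [1, 6]. Here we start only from permutations that are bounded in an energy norm, and these need not respect distances.

The paper is organized as follows. In §2 we define the matrices and the two numberings. Norm equivalences are collected in §3. The upper bounds and the cost of construction are given in §4. In §5 we show that a multiplier of small norm cannot jump. In §6 we deduce the topological obstruction.

## 2 The Matrices and the Two Numberings

Let $\Sigma$ be a closed connected surface glued from finitely many unit squares, called faces. Two distinct faces are disjoint or meet in one vertex or one edge. We give $\Sigma$ its path metric, written $\operatorname{dist}$. By a *Lipschitz surface* we mean the image $\Gamma$ of a bi-Lipschitz map $\gamma:\Sigma\to\mathbb R^3$. This includes closed polyhedral and smooth surfaces, since a triangle can be cut into three quadrilaterals. We identify $\Gamma$ with $\Sigma$.

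A mesh is a partition of $\Gamma$ into $n$ panels $\tau_x$, labelled by a set $X\subset\Sigma$ of *nodes*. Put $h=n^{-1/2}$ and $d=\operatorname{dist}/h$. The mesh is *quasi-uniform* with constant $K\ge1$ if
$$\{z:d(z,x)<1/K\}\subset\tau_x\subset\{z:d(z,x)\le K\},\qquad x\in X .$$
The panels need not respect the faces. For $0<s<1$ let
$$B_{xy}=\frac1{|\tau_x||\tau_y|}\int_{\tau_x}\int_{\tau_y}|\xi-\eta|^{2s-2}\,dS_\eta\,dS_\xi,\qquad x,y\in X. \tag{1}$$
The case $s=1/2$ is the single layer matrix, apart from the factor $1/4\pi$.

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\Sigma$, $\gamma$, $K$ and $s$. We assume that $n$ exceeds such a constant. Inequalities between matrices are inequalities between Hermitian forms. The condition number $\kappa(\cdot)$ is the ratio of the extreme eigenvalues, and $\|\cdot\|$ is the Euclidean norm.

Lengths are measured with $d$ unless stated otherwise. We write $X(z,\rho)=\{x\in X:d(z,x)\le\rho\}$. For a node $z$ and $1\le\rho\lesssim1/h$, this set has $\asymp\rho^2$ elements.

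Divide every face into $9^j$ equal *squares of level $j$*. Their side is $t_j=3^{-j}/h$. Let $l$ be the last level with $t_l\ge20K$, so that $t_l\asymp1$ and $l\asymp\log n$.

Divide each square further into four *quarters*. A quarter of level $j$ is the union of nine quarters of level $j+1$. Assign each node to one quarter of level $l$ that contains it. This assigns it to a quarter of every level $j\le l$, and each such quarter receives $\asymp t_j^2$ nodes.

We group the quarters of level $j$ into *clusters* in two ways.

1. In the first system, a cluster consists of the four quarters of one square.
2. In the second system, a cluster consists of all the quarters at one vertex of the grid of squares.

The first system is clearly nested. So is the second. Indeed, within a face its boundaries lie at the odd multiples of $t_j/2$, and these are also odd multiples of $t_{j+1}/2$. In both systems we let the single nodes be the clusters of level $l+1$. Every cluster of level $j$ has $\asymp t_j^2$ nodes and diameter $\lesssim t_j$.

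For $\nu=1,2$, *numbering $\nu$* is any numbering of $X$ in which each cluster of system $\nu$ is an interval. A depth-first traversal gives one. We write $c_\nu(B)$ for the optimal one-level circulant of $B$ in numbering $\nu$, regarded again as a matrix indexed by $X$.

## 3 Preliminary Lemmas

For a function $u$ on $X$ define
$$\mathcal E(u)=\sum_{x\ne y}\frac{|u(x)-u(y)|^2}{d(x,y)^{2+2s}},\qquad D(u)=\mathcal E(u)+h^{2s}\|u\|^2,$$
and
$$\omega_j(u)^2=t_j^{-2}\sum_{d(x,y)\le t_j}|u(x)-u(y)|^2 .$$
Each $\omega_j$ is a seminorm, and $\omega_j(u)\lesssim\|u\|$. Pairs with $d(x,y)>t_0$ contribute $\lesssim h^{2s}\|u\|^2$ to $\mathcal E(u)$. Summing a geometric series for each remaining pair gives
$$D(u)\asymp h^{2s}\|u\|^2+\sum_{j=0}^lt_j^{-2s}\omega_j(u)^2. \tag{2}$$
Counting nodes in annuli gives, for $x\in X$ and $r\ge1$,
$$\sum_{y\ne x}\frac{\min\{1,d(x,y)/r\}^2}{d(x,y)^{2+2s}}\lesssim r^{-2s}. \tag{3}$$
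In particular, $\mathcal E(u)\lesssim Nr^{-2s}$ whenever $|u|\le1$, $u$ has Lipschitz constant $\lesssim1/r$, and $u$ is supported on $N$ nodes.

The first lemma is the discrete form of a standard equivalence.

**Lemma 1** *For all $u$ we have $u^*B^{-1}u\asymp h^{2-2s}D(u)$.*

**Proof:** For functions on $\Gamma$ put
$$\|U\|_s^2=\int_\Gamma|U|^2\,dS+\int_\Gamma\int_\Gamma\frac{|U(\xi)-U(\eta)|^2}{|\xi-\eta|^{2+2s}}\,dS_\eta\,dS_\xi .$$
The set $\Gamma$ is Ahlfors regular of dimension two. By the trace theorem of Jonsson and Wallin [11], restriction maps $H^{s+1/2}(\mathbb R^3)$ boundedly onto the space with this norm.

The kernel in (1) has Fourier transform a positive multiple of $|\zeta|^{-1-2s}$, and $1+2s<3$. Its energy form on densities carried by $\Gamma$ is therefore equivalent to the squared norm of $H^{-s-1/2}(\mathbb R^3)$, and hence to the squared dual norm of $\|\cdot\|_s$. By duality,
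$$u^*B^{-1}u\asymp\min\{\|U\|_s^2:\ U\text{ has mean }u(x)\text{ on }\tau_x\text{ for every }x\}.$$
For every such $U$, Jensen's inequality on the sets $\tau_x$ and $\tau_x\times\tau_y$ gives $h^{2-2s}D(u)\lesssim\|U\|_s^2$.

For the converse, take a partition of unity $\{\psi_x\}$ with $\psi_x$ supported within distance $2K$ of $x$. Take also bumps $\beta_x$ supported in $\tau_x$, with mean one there. All these functions can have Lipschitz constants $\lesssim1$. Let
$$U=\sum_xu(x)\psi_x+\sum_xa_x\beta_x,$$
where the $a_x$ are chosen to give the required means.

Let $o(x)^2$ be the sum of $|u(x)-u(y)|^2$ over the nodes $y$ within a sufficiently large constant distance of $x$. Then $\sum_xo(x)^2\lesssim\mathcal E(u)$. Within distance $K+1$ of $x$, both $|U-u(x)|$ and the Lipschitz constant of $U$ are $\lesssim o(x)$.

For $\xi\in\tau_x$ and $\eta\in\tau_y$, use the Lipschitz bound if $d(\xi,\eta)\le1$. Otherwise use
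$$|U(\xi)-U(\eta)|\lesssim|u(x)-u(y)|+o(x)+o(y).$$
Since $0<s<1$, integration gives $\|U\|_s^2\lesssim h^{2-2s}D(u)$. □

**Lemma 2** *Suppose that nonnegative numbers $a_k$ and $b_j$ satisfy*
$$a_k\le\sum_{j=0}^{l+1}b_j\min\{1,t_k/t_j\}^\beta,\qquad 0\le k\le l.$$
*For fixed $\beta>s$ we have $\sum_kt_k^{-2s}a_k^2\lesssim\sum_jt_j^{-2s}b_j^2$. For $\beta=s$ the same holds with an extra factor $l^2$.*

**Proof:** Consider the matrix with entries $(t_j/t_k)^s\min\{1,t_k/t_j\}^\beta$. They equal $3^{-s|j-k|}$ when $t_k\ge t_j$, and $3^{-(\beta-s)|j-k|}$ otherwise. The row and column sums are $O(1)$ if $\beta>s$, and $O(l)$ if $\beta=s$. They bound the norm of the matrix. □

Fix a system $\nu$. Let $E_j$ replace a function by its means on the clusters of level $j$, so that $E_{l+1}=I$. Put $w_0=E_0u$ and $w_j=(E_j-E_{j-1})u$ for $j\ge1$. These functions are orthogonal and sum to $u$. Hence
$$H_\nu(u):=h^{2s}\|u\|^2+\sum_{j=0}^lt_j^{-2s}\|u-E_ju\|^2\asymp\sum_{j=0}^{l+1}t_j^{-2s}\|w_j\|^2. \tag{4}$$
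Let $Q_\nu$ be the circulant in numbering $\nu$ with eigenvalues
$$\lambda_k=\big((1+|k|)/n\big)^s,\qquad -n/2<k\le n/2. \tag{5}$$

**Lemma 3** *For $\nu=1,2$ we have $u^*Q_\nu u\asymp H_\nu(u)$.*

**Proof:** Regard $u$ as a function on $\mathbb Z_n$. Let $m_j\asymp t_j^2$ be the largest size of a cluster of level $j$, and put
$$\eta_j(u)^2=\frac1{m_j}\sum_{a=1}^{m_j}\|u(\cdot+a)-u\|^2 .$$
This form is circulant. Its eigenvalues are
$$\frac4{m_j}\sum_{a=1}^{m_j}\sin^2\frac{\pi ak}n\asymp\min\{1,m_j|k|/n\}^2 .$$
The numbers $t_j^2$ decrease geometrically from $n$ to a constant, and $h^{2s}=n^{-s}$. Summing over $j$ therefore gives
$$u^*Q_\nu u\asymp h^{2s}\|u\|^2+\sum_{j=0}^lt_j^{-2s}\eta_j(u)^2. \tag{6}$$
With $S$ running over the clusters of level $j$, we have
$$\|u-E_ju\|^2=\sum_S\frac1{2|S|}\sum_{x,y\in S}|u(x)-u(y)|^2. \tag{7}$$
The clusters are intervals, so (7) is $\lesssim\eta_j(u)^2$. Thus $H_\nu(u)\lesssim u^*Q_\nu u$.

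Conversely, $w_j$ is constant on intervals of length $\asymp t_j^2$. Hence
$$\|w_j(\cdot+a)-w_j\|^2\lesssim\min\{1,a/t_j^2\}\|w_j\|^2 .$$
It follows that $\eta_k(w_j)\lesssim\min\{1,t_k/t_j\}\|w_j\|$. Now apply Lemma 2 with $\beta=1$, and use (4) and (6). □

**Lemma 4** *We have $D\asymp H_1+H_2$. Moreover, $D\lesssim H_1$ if $s<1/2$, and $D\lesssim(\log n)^2H_1$ if $s=1/2$.*

**Proof:** The pairs in (7) have $d(x,y)\lesssim t_j$. Multiplying by $t_j^{-2s}$ and summing over $j$ gives $H_\nu\lesssim D$.

Next fix a level $j\le l$, and write $u_S$ for the mean of $u$ on a cluster $S$ of either system. If clusters $S$ and $S'$ of different systems share a quarter $q$, then
$$t_j^2|u_S-u_{S'}|^2\lesssim\sum_{x\in q}\big(|u(x)-u_S|^2+|u(x)-u_{S'}|^2\big).$$
Two nodes with $d(x,y)\le t_j$ are joined by a chain of boundedly many clusters in which consecutive ones share a quarter. Each cluster occurs in the chains of $\lesssim t_j^4$ pairs, and each node occurs in $\lesssim t_j^2$ pairs. Using superscripts for the two systems, we obtain
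$$\omega_j(u)^2\lesssim\|u-E_j^{(1)}u\|^2+\|u-E_j^{(2)}u\|^2 .$$
By (2), $D\lesssim H_1+H_2$.

Finally take the $w_j$ of the first system, and let $j\le k\le l$. A pair contributes to $\omega_k(w_j)$ only if its nodes belong to different squares of level $j$. Both are then within $t_k$ of the boundaries of their squares. Such nodes form a fraction $\lesssim t_k/t_j$ of each square. Together with $\omega_k(w_j)\lesssim\|w_j\|$, this gives, for all $j$ and $k$,
$$\omega_k(w_j)\lesssim\min\{1,t_k/t_j\}^{1/2}\|w_j\|.$$
Lemma 2 with $\beta=1/2$ finishes the proof. □

## 4 Construction of the Preconditioners

We first determine the optimal circulants up to constants. No logarithm is lost in this step.

**Lemma 5** *For $\nu=1,2$ we have $c_\nu(B)^{-1}\asymp h^{2-2s}Q_\nu$.*

**Proof:** Let $f=f_k$ be a unit Fourier vector in numbering $\nu$. We must show that $f^*Bf\asymp h^{2s-2}/\lambda_k$. Lemmas 1, 3 and 4 give $B^{-1}\gtrsim h^{2-2s}Q_\nu$. Inverting this inequality proves the upper bound.

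For the lower bound, let $j\le l+1$ be the first level at which the phase of $f$ varies by at most one radian on every cluster. Then $t_j^2\gtrsim n/(1+|k|)$.

For each cluster $S$ of this level choose a node $x_S\in S$ and a function $0\le\beta_S\le1$ supported in $S$. We require that $\beta_S$ equal one on $\gtrsim t_j^2$ nodes and have Lipschitz constant $\lesssim1/t_j$. A bump inside one quarter will do. For $j=l+1$ we take the indicator of the node.

Put $u=\sum_Sf(x_S)\beta_S$. Then $|f^*u|\gtrsim1$, and (3) gives $D(u)\lesssim t_j^{-2s}\lesssim\lambda_k$. By the Cauchy–Schwarz inequality and Lemma 1,
$$f^*Bf\ge\frac{|f^*u|^2}{u^*B^{-1}u}\gtrsim\frac{h^{2s-2}}{\lambda_k}.\qquad\square$$

**Theorem 1** *Let $B$ be the matrix (1) of a quasi-uniform mesh on a closed connected Lipschitz surface.*

*(a) For $0<s<1$,*
$$M:=c_1(B)^{-1}+c_2(B)^{-1}\asymp B^{-1}.$$
*In particular, $\kappa(MB)$ is bounded independently of $n$.*

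*(b) For $0<s<1/2$, $\kappa(c_1(B)^{-1}B)$ is bounded independently of $n$.*

*(c) For $s=1/2$, $\kappa(c_1(B)^{-1}B)\lesssim\log^2n$.*

**Proof:** By Lemmas 3 and 5, the form of $c_\nu(B)^{-1}$ is equivalent to $h^{2-2s}H_\nu$. By Lemma 1, the form of $B^{-1}$ is equivalent to $h^{2-2s}D$. Now apply Lemma 4. □

For a fixed relative tolerance in the energy norm, the conjugate gradient method for the single layer equation therefore needs $O(1)$ iterations with $M$, and $O(\log n)$ iterations with one circulant. Applying $M$ takes four Fourier transforms of length $n$.

The numberings also make the construction fast. Say that a matrix has *block rank $k$ in system $\nu$* if it is partitioned into blocks $S\times S'$ with the following properties:

- $S$ and $S'$ are clusters of the same level;
- each cluster occurs in $O(1)$ blocks;
- each block is given as a sum of at most $k$ rank one matrices.

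**Corollary 1** *For $\nu=1,2$, suppose that we are given a Hermitian matrix $A_\nu$ of block rank $k$ in system $\nu$, with $B/2\le A_\nu\le2B$. Then $c_1(A_1)$ and $c_2(A_2)$ can be formed in $O(kn\log^2n)$ operations. They can replace $c_1(B)$ and $c_2(B)$ in Theorem 1.*

**Proof:** The last assertion holds because $c_\nu$ preserves order. For the cost we follow [2]. The optimal circulant is obtained in $O(n)$ operations from the sums along the diagonals of the matrix. In numbering $\nu$ every block is contiguous. The diagonal sums of a rank one block with sides $O(m)$ form a convolution, which costs $O(m\log m)$. Each level thus costs $O(kn\log n)$, and there are $O(\log n)$ levels. □

Panel clustering [7] supplies such approximations. An expansion of degree $p$ on well separated clusters gives rank $O(p^3)$ and entrywise relative error $O(2^{-p})$. The entries of $B$ are positive, and $\kappa(B)\lesssim n^s$ by Lemma 1, so $p=O(\log n)$ is enough. By Lemma 5, one may also use the explicit matrix $Q_1+Q_2$ in place of $M$.

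## 5 Multipliers of Small Norm Cannot Jump

From now on $s=1/2$. For $1\le r\le1/h$ put
$$D_r(u)=\mathcal E(u)+\|u\|^2/r,$$
so that $D=D_{1/h}$. Given $v:X\to[0,1]$, let
$$V(x)=\sum_{y\ne x}\frac{|v(x)-v(y)|^2}{d(x,y)^3},\qquad V(S)=\sum_{x\in S}V(x).$$
We call $v$ an *$(A,r)$-multiplier* if
$$\sum_x|\phi(x)|^2V(x)\le A\,D_r(\phi)\qquad\text{for all }\phi. \tag{8}$$
The identity
$$\phi(x)\big(v(x)-v(y)\big)=(v\phi)(x)-(v\phi)(y)-v(y)\big(\phi(x)-\phi(y)\big)$$
shows that
$$\sum_x|\phi(x)|^2V(x)\le2\mathcal E(v\phi)+2\mathcal E(\phi). \tag{9}$$
Taking for $\phi$ in (8) a bump of width comparable to $r$, and using (3), we get
$$V(S)\lesssim Ar\qquad\text{if }\operatorname{diam}S\lesssim r. \tag{10}$$

A *domino of level $j$* is the rectangle formed by two squares of level $j$ with a common edge. Let $e:X\to\{0,1\}$. For a domino $R$, let $m(R)$ be the number of its nodes at which $e$ takes its less frequent value. Let $p_k(R)$ count the pairs $x,y$ with $e(x)=0$ and $e(y)=1$ that lie in a common domino of level $k$ inside $R$.

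**Lemma 6** *If $R$ has level $j$ and $j\le k\le l$, then $p_k(R)\gtrsim t_k^3\,m(R)/t_j$.*

**Proof:** The squares of level $k$ in $R$ form a $2N$-by-$N$ grid, where $N=t_j/t_k$. For two of them, let $\pi(S,S')$ be the probability that $e$ differs at independent uniform nodes of $S$ and $S'$. This quantity satisfies the triangle inequality. Its sum over all pairs $(S,S')$ is $\gtrsim N^4m(R)/t_j^2$.

Join distinct squares by a horizontal path followed by a vertical one. Join a square to itself through a neighbour. Each pair of adjacent squares is used by $O(N^3)$ paths. Hence
$$N^4m(R)/t_j^2\lesssim N^3p_k(R)/t_k^4,$$
which is the assertion. □

The next lemma is the main analytic step. A multiplier that passes from $0$ to $1$ must take intermediate values on a fraction at least $\exp(-O(\sqrt A))$ of the nodes.

**Lemma 7** *For each $\theta>0$ there is a constant $C_\theta$ with the following property. Let $A\ge1$, $J=\lceil C_\theta\sqrt A\,\rceil$ and $0\le j\le l-2J$. Let $v$ be an $(A,t_j)$-multiplier, and let $R$ be a domino of level $j$. Suppose that $v$ takes each of the values $0$ and $1$ on at least a fraction $\theta$ of the nodes of $R$. Then $0<v<1$ at more than $t_{j+2J}^2$ nodes of $R$.*

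**Proof:** Write $r=t_j$, $t=t_{j+J}$ and $t'=t_{j+2J}$. Suppose that at most $t'^2$ nodes of $R$ have $0<v<1$. Let $e$ be the indicator of $\{v=1\}$. By increasing $C_\theta$, we can make both $J$ and $\theta\,3^{J/2}/A$ exceed any given constant, uniformly in $A\ge1$.

Let $R'\subset R$ be a domino of level $i$, and let $i\le k\le j+2J$. Of the pairs counted by $p_k(R')$, at most $O(t'^2t_k^2)$ contain a node with $0<v<1$. All the others have $|v(x)-v(y)|=1$ and $d(x,y)\lesssim t_k$. Summing geometric series, we find
$$\sum_{k=i}^{j+2J}\frac{p_k(R')}{t_k^3}\lesssim V(R')+t'. \tag{11}$$
In particular, (10) gives
$$p_{j+J}(R)\lesssim Art^3. \tag{12}$$

*Step 1: there is a long interface.* Colour each square of side $t$ in $R$ by a majority value of $e$. Each node that disagrees with the colour of its square accounts for $\gtrsim t^2$ pairs in (12). There are thus $\lesssim Art=A3^{-J}r^2$ such nodes. It follows that each colour covers an area $\gtrsim\theta r^2$.

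Call the set of edges between squares of different colours the interface. Each of these edges accounts for $\gtrsim t^4$ pairs in (12). So the interface has total length $\lesssim Ar$.

Every interior vertex of the grid meets an even number of interface edges. The interface therefore splits into edge-disjoint simple loops and simple arcs with ends on $\partial R$. Let their lengths be $\ell_1,\ell_2,\ldots$. The $i$th curve divides $R$ into two parts. By the relative isoperimetric inequality, the smaller part has area $\lesssim\ell_i^2$.

The sum modulo two of the indicators of these smaller parts has the same interface as the colouring. It is thus the indicator of one colour. Hence
$$\theta r^2\lesssim\sum_i\ell_i^2\lesssim Ar\max_i\ell_i .$$
After shortening a longest curve if necessary, we obtain a connected union $Z$ of interface edges whose length $\ell$ satisfies
$$3^{J/2}t\le\ell\le r. \tag{13}$$

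*Step 2: $V$ is large along $Z$.* Each edge of $Z$ is the middle edge of a domino $R'$ of level $j+J$ with $m(R')\gtrsim t^2$. By Lemma 6, each of the $J+1$ terms on the left of (11) is $\gtrsim t$. Since $t'\le t$ and $J$ is large, $V(R')\gtrsim Jt$.

There are $\ell/t$ such dominoes, and a square lies in at most four of them. Their union $W$ therefore satisfies
$$V(W)\gtrsim J\ell. \tag{14}$$

*Step 3: $Z$ has small capacity.* Let $J'$ be the number of levels $k$ with $t\le t_k\le\ell$. By (13), $J'\ge J/2$. For these levels put
$$\phi_k(x)=\min\big\{1,\max\{0,\,3-d(x,Z)/t_k\}\big\},\qquad\phi=\sum_k\phi_k .$$
Then $\phi=J'$ on $W$.

Since $Z$ is a curve of length $\ell$, the function $\phi_k$ is supported on $\lesssim\ell t_k$ nodes. Hence
$$\omega_i(\phi_k)\lesssim\min\{1,t_i/t_k\}\sqrt{\ell t_k},\qquad\|\phi\|\lesssim\sum_k\sqrt{\ell t_k}\lesssim\ell .$$
By (2), Lemma 2 with $\beta=1$, and $h\le1/r\le1/\ell$, we get $D_r(\phi)\lesssim J'\ell$.

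Now (8) and (14) give $J'^2J\ell\lesssim AJ'\ell$, so that $J^2\lesssim A$. This is false when $C_\theta$ is large. □

As a first consequence, Theorem 1(c) is sharp.

**Corollary 2** *Under the hypotheses of Theorem 1 with $s=1/2$, we have $\kappa(c_1(B)^{-1}B)\asymp\log^2n$.*

**Proof:** Denote the condition number by $\kappa$. By Lemmas 1, 3 and 5, we have $aH_1\lesssim D\lesssim a\kappa H_1$ for some $a>0$. Let $v$ be the indicator of the nodes of one face. Multiplication by $v$ commutes with the $E_j$ of the first system, so $H_1(v\phi)\le H_1(\phi)$.

By (9), $v$ is an $(A,t_0)$-multiplier with $1\le A\lesssim\kappa$. It has no intermediate values on the domino formed by that face and a neighbour. Lemma 7 therefore forces $l<2J\lesssim\sqrt\kappa$. □

## 6 One Circulant and the Topology of the Surface

We now allow all numberings and all scalings. Identify $X$ in any way with an abelian group $G$ of order $n$. Let $C$ be a Hermitian positive definite matrix that commutes with the translations of $G$. Let $\Delta$ be a nonsingular diagonal matrix, and put
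$$\kappa=\kappa(C^{-1}\Delta^*B\Delta). \tag{15}$$
A translation of $G$ may send neighbouring nodes far apart. We show that it nevertheless keeps most of every large ball together.

**Lemma 8** *Let $\Lambda=\exp(C_1\kappa)$, where $C_1$ is any sufficiently large constant, and suppose that $h\le\Lambda^{-10}$. Then for every $g\in G$ there is a map $\sigma_g:X\to X$ such that, for all $z\in X$ and $\rho\ge\Lambda$,*
$$d(x+g,\sigma_gz)\le\Lambda\rho\quad\text{for all but at most }\Lambda\rho\text{ nodes }x\in X(z,\rho). \tag{16}$$

**Proof:** *Step 1: translated cutoffs are multipliers.* Put $(S_gu)(x)=u(x+g)$ and $U_g=(\Delta^*)^{-1}S_g\Delta^*$. Since $S_g$ preserves the form of $C^{-1}$, (15) and Lemma 1 give $D(U_gu)\lesssim\kappa D(u)$.

Every coordinate vector has $D\asymp1$, and $U_g$ permutes the coordinate vectors up to scalar factors. These factors thus have squared modulus $\lesssim\kappa$, so $\|U_gu\|^2\lesssim\kappa\|u\|^2$. Consequently
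$$D_r(U_gu)\lesssim\kappa D_r(u),\qquad1\le r\le1/h .$$

If $f:X\to[0,1]$ has Lipschitz constant $\lesssim1/r$, then (3) gives $D_r(fu)\lesssim D_r(u)$. Moreover,
$$f(\cdot+g)\,\phi=U_g(f\,U_{-g}\phi).$$
By (9), $f(\cdot+g)$ is an $(A,r)$-multiplier, where $A$ is a constant times $\kappa^2$.

Fix $g$. Let $F(x)$ be one Cartesian coordinate of $\gamma(x+g)/h$. For every real $b$, we have shown that
$$v_{b,r}(x)=\min\big\{1,\max\{0,(F(x)-b)/r\}\big\} \tag{17}$$
is an $(A,r)$-multiplier. The same holds with $-F$ in place of $F$.

*Step 2: local medians vary slowly.* Fix a constant $\theta>0$ such that half of the nodes of either square of a domino always make up at least a fraction $\theta$ of the domino. Let $J\lesssim\kappa$ be given by Lemma 7. For large $C_1$, the hypothesis on $h$ gives $l\ge2J$. Put $j=l-2J$ and $r=t_j\asymp9^J$. For each square $S$ of level $j$, choose a median $b_S$ of $F$ on its nodes.

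Let $S$ and $S'$ be adjacent squares, and suppose that $b_S\le b\le b_{S'}-r$. Then $v_{b,r}$ vanishes on at least half of $S$ and equals one on at least half of $S'$. By Lemma 7, some node of $S\cup S'$ has $b<F<b+r$. There are only $O(r^2)$ nodes in $S\cup S'$, so
$$|b_S-b_{S'}|\lesssim r^3 .$$

Write $b(z)=b_S$ for $z\in S$. If $\rho\ge r$, the squares of $z$ and of any $x\in X(z,\rho)$ are joined by a chain of $\lesssim\rho/r$ adjacent squares. Thus, with a constant $C_2$,
$$|b(x)-b(z)|\le C_2r^2\rho,\qquad x\in X(z,\rho). \tag{18}$$

*Step 3: few nodes are far from the median.* Let $r\le\rho\le1/h$, and take $v=v_{b,\rho}$ with $b=b(z)+C_2r^2\rho$. By (18), $v$ vanishes on at least half of every square of level $j$ that contains a node of $X(z,\rho)$. So each $x\in X(z,\rho)$ with $v(x)=1$ has $V(x)\gtrsim1/r$. By (10), there are $\lesssim Ar\rho$ such nodes.

Apply this to both signs of all three coordinates. Let $\mathbf b(z)\in\mathbb R^3$ be the vector of the three medians. All but $O(Ar\rho)$ nodes of $X(z,\rho)$ then satisfy
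$$|\gamma(x+g)/h-\mathbf b(z)|\lesssim r^2\rho. \tag{19}$$

Let $\rho_0$ be a sufficiently large constant times $Ar$. Since $A$ and $r$ are at most $\exp(O(\kappa))$, we have $\rho_0\le\Lambda$ for large $C_1$. Some $x_0\in X(z,\rho_0)$ satisfies (19) with $\rho=\rho_0$. Define $\sigma_gz=x_0+g$.

As $\gamma$ is bi-Lipschitz, (19) now gives (16) for $\Lambda\le\rho\le1/h$. For $\rho>1/h$, (16) is trivial because $\Lambda\rho$ exceeds the diameter of $X$. □

**Theorem 2** *Let $\Gamma$ be a closed connected Lipschitz surface, and let $B$ denote the single layer matrix (1) with $s=1/2$.*

*(a) Suppose that $\Gamma$ is not homeomorphic to a torus. Then there is $c_0>0$, depending only on the surface and $K$, such that*
$$\kappa(C^{-1}\Delta^*B\Delta)\ge c_0\log n$$
*for every quasi-uniform mesh with constant $K$, every numbering of its panels, every nonsingular diagonal $\Delta$, and every Hermitian positive definite circulant $C$ with any number of levels.*

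*(b) If $\Gamma$ is homeomorphic to a torus, then there are quasi-uniform meshes, with fixed $K$ and $n\to\infty$, and numberings for which $\kappa(c(B)^{-1}B)$ is bounded.*

**Proof:** (a) Let $\Lambda=\exp(C_1\kappa)$ as in Lemma 8. We show that, for large $C_1$, the inequality $h\le\Lambda^{-10}$ forces $\Gamma$ to be a torus. For any other surface it follows that $\kappa>(\log n)/(20C_1)$.

Since $\kappa\ge1$, we may assume that $\Lambda$ exceeds any given constant. In particular,
$$|X(z,\rho)|\ge10\rho^2/\Lambda \tag{20}$$
for $\rho$ between $\Lambda$ and twice the diameter of $X$. Put $\delta=\Lambda^{-2}$. We claim that the maps $\sigma_g$ have the following properties in the metric $\operatorname{dist}=hd$.

(i) $\operatorname{dist}(\sigma_gz,\sigma_gz')\le3\Lambda\operatorname{dist}(z,z')+\delta$.

(ii) $\operatorname{dist}(\sigma_k\sigma_gz,\sigma_g\sigma_kz)\le\delta$ for all $g,k\in G$.

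(iii) For all $z,y\in X$ there is $g$ with $\operatorname{dist}(\sigma_gz,y)\le2\delta$.

For (i), take $\rho=d(z,z')+\Lambda^2$, so that $X(z,\rho)\subset X(z',2\rho)$. Apply (16) to both balls. There are at most $3\Lambda\rho$ exceptions, while $X(z,\rho)$ has at least $10\Lambda\rho$ nodes by (20). A node that is not exceptional gives $d(\sigma_gz,\sigma_gz')\le3\Lambda\rho$. This proves (i).

For (ii), take $\rho=\Lambda^3$. Apply (16) to $g$ and to $g+k$ on $X(z,\rho)$, and to $k$ on $X(\sigma_gz,\Lambda\rho)$. Since translation by $g$ is injective, these applications exclude at most $3\Lambda^5$ nodes $x\in X(z,\rho)$. By (20), some node remains. For that node, $x+g+k$ is within $\Lambda^5$ of both $\sigma_k\sigma_gz$ and $\sigma_{g+k}z$. Interchanging $g$ and $k$ gives $d(\sigma_k\sigma_gz,\sigma_g\sigma_kz)\le4\Lambda^5$. This proves (ii).

For (iii), take $\rho=\Lambda^7$. Choose $x\in X(z,\rho)$ and $g\in G$ uniformly and independently. Then $x+g$ is uniform on $X$. By (20), the probability that $\operatorname{dist}(x+g,y)\le\delta$ is at least $10\Lambda^{-5}$. The probability that $x$ is exceptional in (16) is at most $\Lambda^{-5}/10$. So for some $g$,
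$$\operatorname{dist}(\sigma_gz,y)\le\delta+\Lambda^8h\le2\delta .$$

We now construct a multiplication on $\Gamma$. Fix a node $o$. By (iii), choose for each node $x$ an element $g(x)$ with $\operatorname{dist}(\sigma_{g(x)}o,x)\le2\delta$. Put
$$\mu(x,y)=\sigma_{g(x)}y .$$
By (i), $\mu(x,y)$ is within $7/\Lambda$ of $\sigma_{g(x)}\sigma_{g(y)}o$. Using (ii), we obtain
$$\operatorname{dist}(\mu(x,y),\mu(y,x))\le15/\Lambda,\qquad\operatorname{dist}(\mu(x,o),x)\le2\delta. \tag{21}$$
By (i), moving $y$ by at most $\delta$ moves $\mu(x,y)$ by $O(1/\Lambda)$. By (21), the same holds for $x$.

With the partition of unity from Lemma 1, define a continuous map $\Sigma\times\Sigma\to\mathbb R^3$ by
$$\tilde\mu(z,w)=\sum_{x,y\in X}\psi_x(z)\psi_y(w)\,\gamma(\mu(x,y)).$$
Its values lie within $O(1/\Lambda)$ of $\Gamma$. Both $\tilde\mu(z,o)$ and $\tilde\mu(o,z)$ lie within $O(1/\Lambda)$ of $\gamma(z)$.

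The compact, locally contractible set $\Gamma$ is a retract of a neighbourhood in $\mathbb R^3$, see [8, Theorem A.7]. For large $C_1$ we may compose $\tilde\mu$ with this retraction. The result is a continuous map
$$\Phi:\Gamma\times\Gamma\to\Gamma .$$
Retracting straight-line homotopies shows that $\Phi(\cdot,o)$ and $\Phi(o,\cdot)$ are homotopic to the identity.

It remains to apply Hopf's argument [9], with rational cohomology. A closed surface in $\mathbb R^3$ is orientable.

If $\Gamma$ is a sphere, let $0\ne a\in H^2(\Gamma)$. Then $\Phi^*a=a\otimes1+1\otimes a$. Hence $0=\Phi^*(a^2)=2a\otimes a$, which is false.

If $\Gamma$ has genus at least two, choose independent classes $a_1,a_2,a_3\in H^1(\Gamma)$ with $a_1a_2\ne0$. Again $\Phi^*a_i=a_i\otimes1+1\otimes a_i$. The product $a_1a_2a_3$ is zero. But the component of its pullback in $H^2\otimes H^1$ is
$$a_1a_2\otimes a_3-a_1a_3\otimes a_2+a_2a_3\otimes a_1\ne0 .$$
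So the genus is one.

(b) Homeomorphic closed polyhedral surfaces are piecewise linearly homeomorphic. Hence $\Gamma$ is a bi-Lipschitz image of a flat torus. Take the image of the uniform $m$-by-$(m+1)$ grid. Its translation group $\mathbb Z_m\times\mathbb Z_{m+1}$ is cyclic, and we number the panels along a generator.

Replacing $d$ by the flat distance turns $D$ into an equivalent circulant form. By Lemma 1, $B\asymp C$ for a circulant $C$. Since $c(\cdot)$ preserves order and fixes $C$, we get $c(B)\asymp C\asymp B$. □

Thus, for the single layer operator on a surface other than a torus, the best condition number attainable with one circulant lies between constant multiples of $\log n$ and $\log^2n$. We have not determined its exact order. A second circulant removes the growth on every surface.
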